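# A Neighbor-Gradient Marching Method of nearly optimal complexity for min-time problems with Lipschitz dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a deterministic marching method for min-time problems and reachable sets in any dimension $d$. The dynamics is only assumed to be bounded and Lipschitz continuous. No controllability, strict convexity or smoothness of the solution is required. On a grid of size $h$, every front is located with error $O(h)$ up to logarithms, while the standard error bound for Lipschitz data is $O(\sqrt h)$. Controls are obtained from gradients at neighboring nodes, and they are composed over dyadic time intervals in such a way that numerical diffusion does not accumulate. Up to logarithms, accuracy $\varepsilon$ costs $\varepsilon^{-d}$ operations for the anisotropic eikonal equation and for the eikonal equation in a medium moving at any speed. It costs $\varepsilon^{-d-1}$ operations for the reachable sets of an arbitrary Lipschitz differential inclusion and for time-dependent Hamilton–Jacobi–Bellman equations. We prove that these exponents are optimal.

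## 1. Introduction

Value functions of optimal control problems and arrival times of fronts are described by Hamilton–Jacobi–Bellman (HJB) equations. We consider the following equations in $\mathbf R^d$, all with bounded Lipschitz coefficients:

$$\sup_{|a|=1}\{-f(x,a)\,a\cdot\nabla u\}=1\quad\text{(anisotropic eikonal equation)}\tag{1.1}$$

$$f(x)|\nabla u|+F(x)\cdot\nabla u=1\quad\text{(eikonal equation in a moving medium)}\tag{1.2}$$

$$\sup_{a\in A}\{-F(x,a)\cdot\nabla u\}=1\quad\text{(general min-time equation)}\tag{1.3}$$

$$V_t+\sup_{a\in A}\{F(t,x,a)\cdot\nabla V-l(t,x,a)\}=0\quad\text{(time-dependent HJB equation)}\tag{1.4}$$

The speed $f$ has a positive lower bound, and $u=0$ on a target $\Gamma$. In (1.2) the drift $F$ may be stronger than $f$. In (1.2) and (1.3) the value function may therefore be discontinuous or infinite, and we measure errors by the Hausdorff distance between sublevel sets.

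The Fast Marching Method ([3, 4]) solves the isotropic case of (1.1) in a single pass, that is, with a bounded number of updates per node. The Ordered Upwind Method (OUM) ([5]) and the method of [6] treat anisotropic speeds. OUM has error $O(\sqrt h)$ ([7]), so this guarantee requires $\varepsilon^{-2d}$ nodes for accuracy $\varepsilon$. The recent narrow band method of Mirebeau and Mouheb ([8]) solves non-causal schemes in quasi-linear time, again with a discretization error bound $O(\sqrt h)$. Akian and Liu ([9]) obtain order one under semiconcavity assumptions on the speed and the target.

For (1.2) and (1.3), characteristic and buffered variants of fast marching are available ([10, 11]). Cacace, Cristiani and Falcone ([2]) explain the obstacles to local single-pass methods for (1.3). Set-valued Euler schemes ([12]) need no controllability, but their error bound requires a spatial mesh of size $\varepsilon^2$ in each of $1/\varepsilon$ time steps. Boundary tracking ([13, 14]) removes one space dimension from this count.

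Our starting point is the proposal of Ho, Pak, Jo and Kim ([1]). They replace the search along the accepted front in OUM by the control that optimizes the Hamiltonian at the gradient of a neighboring node. They ask whether the resulting errors accumulate, and they name (1.2) and (1.3) as further goals. Their analysis is local and gives no global error bound.

We construct a different method based on neighbor gradients. It has the following costs for accuracy $\varepsilon$, where $\tilde O$ hides a power of $\log(1/\varepsilon)$.

| Problem | Operations | Lower bound |
|---|---|---|
| (1.1), and (1.2) with any drift | $\tilde O(\varepsilon^{-d})$ | $c\,\varepsilon^{-d}$ |
| reachable sets of any Lipschitz inclusion $y'\in K(t,y)$ | $\tilde O(\varepsilon^{-d-1})$ | $c\,\varepsilon^{-d-1}$ |
| (1.4) | $\tilde O(\varepsilon^{-d-1})$ | $c\,\varepsilon^{-d-1}$ |

The second upper bound covers every equation (1.3). The first also holds for (1.3) if the convex hull of the velocities and the origin always contains a ball of fixed radius. To our knowledge these upper bounds have not appeared in the literature.

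Two questions have to be answered.

The first is whether a few controls obtained from gradients can replace a global optimization over one time step. Lemma 3.1 shows that they can, with negligible loss, if values are compared after averaging over neighboring nodes.

The second is how to prevent $1/h$ interpolations from smearing the front over a distance $\sqrt h$. We store the displacements of approximate trajectories. When two displacements are joined, we discard the jump caused by interpolation and translate the two pieces until they meet. Translation adds only a small velocity defect, and the defect of a concatenation is the maximum of the two defects. Theorem 3.1 shows that averaged optimality survives this operation. Hence errors add up over $\log(1/h)$ levels instead of $1/h$ steps.

Averaging over translated trajectories is related to Krylov's shaking of coefficients ([15]). Composition of flow maps by time doubling is used, for ordinary differential equations, in the phase flow method ([16]). Our lower bounds use the standard adversary argument, as in [17].

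In Section 2 we state the problem and prove two properties of reachable sets. Section 3 contains the approximation scheme and the answers to the two questions. Section 4 gives the algorithm, its implementation and its complexity. Section 5 treats the equations above and the lower bounds, and Section 6 concludes. Two facts about splines are proved in the Appendix.

## 2. Min-time problem and properties of the reachable sets

### 2.1 Statement of problem

Let $B$ be the closed unit ball of $\mathbf R^d$, and let $\Gamma\subset R_0B$ be nonempty and compact. For $t\in[0,T]$ and $x\in\mathbf R^d$, let $K(t,x)\subset B$ be nonempty, compact and convex. We assume that, for some $L>0$,

$$K(t,x)\subset K(t',x')+L(|t-t'|+|x-x'|)B.\tag{2.1}$$

Any other bound on the speed is reduced to $K\subset B$ by a change of the time unit.

A *trajectory* is an absolutely continuous solution of $y'\in K(t,y)$. The *reachable set* $R(t)$ consists of the points $y(t)$ of trajectories with $y(0)\in\Gamma$. It is compact.

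We call the problem *monotone* if $0\in K(t,x)$ for all $(t,x)$. Then $R(t)$ increases with $t$, and the value function is

$$u(x)=\inf\{t:\ x\in R(t)\}.$$

Equation (1.3) corresponds, after reversing time, to $K(x)=\operatorname{conv}(\{0\}\cup -F(x,A))$. Adding $0$ only permits slowing down, so $u$ is the minimum time to reach $\Gamma$ with relaxed controls.

The dynamics is accessed only through the optimizer of the Hamiltonian,

$$(t,x,p)\ \longmapsto\ \text{a point of }\arg\max_{v\in K(t,x)}p\cdot v.\tag{2.2}$$

We count as one operation each call of (2.2), evaluation of $\operatorname{dist}(\cdot,\Gamma)$, memory access, and real arithmetic operation, comparison or rounding. Constants may depend on $d,L,T,R_0$. The exponents of logarithms depend only on $d$.

### 2.2 The properties of the reachable sets

For $\omega\ge0$, an *$\omega$-path* is an absolutely continuous curve with $y'\in K(t,y)+L\omega B$ almost everywhere.

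**Lemma 2.1.** *A concatenation of $\omega$-paths is an $\omega$-path. If $y$ is an $\omega$-path on $[t_0,t_1]$, then $y+\xi$ is an $(\omega+|\xi|)$-path for every $\xi\in\mathbf R^d$, and*

$$\operatorname{dist}(y(t_1),R(t_1))\le e^{L(t_1-t_0)}\big(\operatorname{dist}(y(t_0),R(t_0))+\omega\big).\tag{2.3}$$

*Proof.* The first two statements follow from the definition and (2.1). By Filippov's theorem ([18, Section 2.4]), every $x_0$ is the value at $t_0$ of a trajectory $x$ with

$$|x(t_1)-y(t_1)|\le e^{L(t_1-t_0)}|x_0-y(t_0)|+\int_{t_0}^{t_1}e^{L(t_1-t)}L\omega\,dt.$$

Take for $x_0$ a point of $R(t_0)$ nearest to $y(t_0)$. □

The next lemma is used only for counting operations.

**Lemma 2.2.** *Suppose that every $K(t,x)$ contains a ball of radius $r>0$, with arbitrary center. Then there is $C_r$ such that, for $0<\delta\le1$ and $0<t\le T$,*

$$\operatorname{vol}\{x:\ 0<\operatorname{dist}(x,R(t))\le\delta\}\le C_r\,\delta/t.$$

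*Proof.* We use the cancellation law: for compact convex sets, $X+\lambda B\subset Y+\lambda B$ implies $X\subset Y$.

Put $\tau=\min\{t,r/(8L)\}$. Let $y$ be a trajectory from $\Gamma$, and let $a+rB\subset K(t,y(t))$. By (2.1) and cancellation, $a+\frac{3r}4B\subset K(t',y(t'))$ for $t'\in[t-\tau,t]$. For $\theta\in[0,1]$ and $n\in B$, modify $y$ on this interval to

$$\tilde y(t')=y(t')+\theta\int_{t-\tau}^{t'}\Big(a+\frac r2n-y'\Big).$$

Then $|\tilde y-y|\le2\theta\tau$, and convexity gives

$$\tilde y'+\frac{\theta r}4B\subset K(t',y(t'))\subset K(t',\tilde y(t'))+\frac{\theta r}4B.$$

Thus $\tilde y$ is a trajectory. It follows that there is $\xi\in2B$ with $y(t)+\lambda(\xi+\frac r2B)\subset R(t)$ for all $\lambda\in[0,\tau]$.

Put $\lambda_0=4\delta/r$. If $\lambda_0>\tau$, the claim holds because the set in question is uniformly bounded. Otherwise fix a finite $r/4$-net of $2B$. By the above, each point of the set belongs, for some $e$ in the net, to

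$$E_e=\{x\notin R(t):\ x+\lambda e\in R(t)\text{ for all }\lambda\in[\lambda_0,\tau]\}.$$

The translates $E_e+i\lambda_0e$, $1\le i\le\lfloor\tau/\lambda_0\rfloor$, are pairwise disjoint subsets of $R(t)$. Hence $\operatorname{vol}E_e\le2\lambda_0\tau^{-1}\operatorname{vol}R(t)$. Summing over the net completes the proof. □

## 3. Approximation of the reachable sets

### 3.1 Grid functions and displacement fields

Let $N=2^J$ and $h=T/N$. Except in the statements of Theorems 4.1 and 4.2, Sections 3 and 4 measure space and time in units of $h$. The grid is then $\mathbf Z^d$, the horizon is $N$, and the Lipschitz constant in (2.1), (2.3) and the definition of paths is $\ell=Lh$. Note that $\ell N=LT$.

We fix the parameters

$$m=J^2,\quad \eta=2^{-m},\quad q=m^{2d+3},\quad s=mq,\quad W=d(m+2)s,$$

$$P=2(J+1)W,\quad p_j=4(j+1)P,\quad \Lambda=(2P+1)^d,\quad \Delta=(3J+4)\,p_J\,e^{LT},$$

$$e_0=7\eta,\qquad \theta_j=\Lambda e_{j-1},\qquad e_j=2e_{j-1}+\theta_j+5\eta\quad(1\le j\le J).$$

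All lengths are polynomial in $J$. In particular $\Delta=O(J^{4d+13})$. On the other hand, $\theta_j\le e_j\le7\eta(\Lambda+3)^J=2^{-J^2+O(J\log J)}$. We take $J\ge J_0(d,L,T)$ so large that the lemmas of the Appendix hold and

$$\eta\le\ell,\qquad 2\ell p_J\le1,\qquad \theta_J<1.$$

Let $\beta$ be the $(m+2)$-fold convolution of the uniform probability density on $[-s/2,s/2]$. Put $\sigma(x)=\prod_i\beta(x_i)$, which is supported in $WB$. A *grid function* is a map $\varphi:\mathbf Z^d\to[0,1]$. Its spline is

$$S\varphi(x)=\sum_{z\in\mathbf Z^d}\sigma(x-z)\varphi(z).$$

Let $\mathcal W$ be the class of $C^m$ functions $w:\mathbf R^d\to[0,1]$ with $|\partial^\alpha w|\le(2/s)^{|\alpha|}$ for $|\alpha|\le m$. It is invariant under translations and under convolution with probability measures.

A *kernel* is a convolution of $\sigma$ with a compactly supported probability measure. By Lemma 1 in the Appendix, $S\varphi\in\mathcal W$, and for every kernel $\kappa$, every $w\in\mathcal W$ and every $x$,

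$$\sum_z\kappa(x-z)=1,\qquad\Big|\sum_z\kappa(x-z)w(z)-\kappa*w(x)\Big|\le\eta.\tag{3.1}$$

With $Q=\{-q,\dots,q\}^d$, we define the kernels

$$\rho_0=\frac1{|Q|}\sum_{a\in Q}\sigma(\cdot-a),\qquad\rho_j=\rho_{j-1}*\sigma*\sigma\quad(1\le j\le J).$$

They are all supported in $PB$.

Let $I=[t_-,t_+]\subset[0,N]$ be a dyadic interval of length $2^j$. A map $D:\mathbf Z^d\to\mathbf R^d$ is a *displacement field for $(\varphi,I)$* if it has the following two properties.

**(A)** For each node $z$ there is a $(p_J+2P+3jW)$-path on $I$ from $z-D(z)$ to $z$.

**(O)** For every $(p_J+(J-j)W)$-path $y$ on $I$,

$$\sum_z\rho_j(y(t_+)-z)\,S\varphi(z-D(z))\ \ge\ \rho_j*S\varphi(y(t_-))-e_j.$$

Property (A) says that the displacements are nearly admissible. Its paths are always $2p_J$-paths, so their speed is at most $2$. Property (O) says that the displacements are nearly optimal on average. It is essential that the same kernel appears on both sides.

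### 3.2 One time step from neighbor gradients

Let $I=[k,k+1]$ and $w=S\varphi$. For each node $b$ we construct a list $O_b$ of velocities. Put

$$K_b=K(k,b)+\ell(p_J+P)B.$$

For a function $g$, let $\bar g$ and $\|g\|$ be the means of $g$ and of $|g|$ over $b+Q$.

Start from any $v_0\in K(k,b)$ given by (2.2). For $i=0,\dots,m-1$, define

$$g_v(x)=-\nabla w(x-v_i)\cdot(v-v_i),$$

and compute

$$v_{i+1}\approx\arg\max_{v\in K_b}\Big\{\bar g_v-\tfrac18\|g_v\|\Big\},\qquad a_{i,z}\approx\arg\max_{v\in K_b}\Big\{g_v(z)-\tfrac18\|g_v\|\Big\}\quad(z\in b+Q).\tag{3.2}$$

Here $\approx$ means a point of $K_b+\eta B$ whose value is at least the maximum minus $\eta$. The objectives are concave in $v$, and they involve only gradients at neighboring points.

The list $O_b$ consists of all $v_i$, $0\le i\le m$, and all $a_{i,z}$. It lies in $2B$. We set

$$D(z)\in\arg\max\Big\{w(z-v):\ v\in\bigcup_{b\in z+Q}O_b\Big\}.\tag{3.3}$$

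In the monotone case we add the candidate $0$ to (3.3) and to (3.7) below, and we choose it whenever it is a maximizer.

**Lemma 3.1.** *Put $M(z)=w(z-D(z))$. For every node $b$ and every $v\in K_b$,*

$$\frac1{|Q|}\sum_{z\in b+Q}M(z)\ \ge\ \frac1{|Q|}\sum_{z\in b+Q}w(z-v)-6\eta.$$

*Proof.* Let $\Phi(v)$ be the mean on the right, and put $\delta_i=\Phi(v)-\Phi(v_i)$. Fix $i<m$. By Lemma 2 in the Appendix, for all $v'\in2B$ and $z\in b+Q$,

$$|w(z-v')-w(z-v_i)-g_{v'}(z)|\le\tfrac18\|g_{v'}\|+\eta.\tag{3.4}$$

Write $g=g_v$. Averaging (3.4) with $v'=v$ gives

$$\delta_i\le\bar g+\tfrac18\|g\|+\eta.\tag{3.5}$$

(i) Suppose that $\|g\|\ge2\bar g$. Both $v_i$ and $a_{i,z}$ are candidates at $z\in b+Q$. By (3.2) and (3.4),

$$M(z)-w(z-v_i)\ge\max\{g(z),0\}-\tfrac18\|g\|-2\eta.$$

The mean of $\max\{g,0\}$ is $(\bar g+\|g\|)/2$. Averaging and subtracting (3.5), we get

$$\bar M-\Phi(v)\ge\tfrac14\|g\|-\tfrac12\bar g-3\eta\ge-3\eta,$$

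which proves the claim.

(ii) Suppose that $\|g\|<2\bar g$. Then $\delta_i\le\frac54\bar g+\eta$ by (3.5). By (3.2) and (3.4),

$$\Phi(v_{i+1})-\Phi(v_i)\ge\bar g-\tfrac18\|g\|-2\eta\ge\tfrac34\bar g-2\eta.$$

Therefore $\delta_{i+1}\le\frac25\delta_i+3\eta$.

If case (i) occurs for no $i<m$, then $\delta_0\le1$ gives $\delta_m\le(2/5)^m+5\eta\le6\eta$. Since $\bar M\ge\Phi(v_m)$, the claim follows. □

**Lemma 3.2.** *The map (3.3) is a displacement field for $(\varphi,[k,k+1])$.*

*Proof.* Let $v\in O_b$ and $b\in z+Q$. The segment from $z-v$ to $z$ stays within $W+2$ of $b$, and $v\in K(k,b)+\ell(p_J+P+1)B$. By (2.1) this segment is a $(p_J+P+W+4)$-path. In the monotone case a constant curve is a $0$-path. This proves (A).

Let $y$ be a $(p_J+JW)$-path, and put $v=y(k+1)-y(k)$. If $|b-y(k+1)|\le W$, then (2.1) gives $y'\in K(k,b)+\ell(p_J+JW+W+3)B\subset K_b$. Hence $v\in K_b$ by convexity.

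Multiply the inequality of Lemma 3.1 by $\sigma(y(k+1)-b)$ and sum over $b$. The left side becomes the left side of (O). By (3.1), the right side is at least $\rho_0*w(y(k))-7\eta$. □

### 3.3 Joining two time intervals

Let $I=[t_0,t_2]$ have length $2^j$, $j\ge1$, and midpoint $t_1$. Given $\varphi$, let $\varphi'$ be the restriction of $S\varphi$ to the grid. Let $D_1$ be a displacement field for $(\varphi',[t_0,t_1])$, and define

$$\varphi_1(z)=S\varphi'(z-D_1(z)),\qquad\varphi''(z)=\begin{cases}1&\text{if }\varphi_1(z)\ge1-\theta_j,\\ \varphi_1(z)&\text{otherwise.}\end{cases}\tag{3.6}$$

Let $D_2$ be a displacement field for $(\varphi'',[t_1,t_2])$. We choose $D(z)$ to maximize $S\varphi(z-v)$ among the candidates

$$v=D_2(b)+D_1(c),\qquad b,c\in\mathbf Z^d,\quad|b-z|\le2W,\quad|b-D_2(b)-c|\le W.\tag{3.7}$$

The following theorem is the key to the method.

**Theorem 3.1.** *$D$ is a displacement field for $(\varphi,I)$.*

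*Proof.* (i) We prove (A). For a candidate (3.7), take the paths given by (A) for $D_2(b)$ and $D_1(c)$. Translate the former by $z-b$ and the latter by $z-D_2(b)-c$. Both translations have length at most $3W$. The translated paths meet at $z-D_2(b)$ at time $t_1$, and their concatenation runs from $z-v$ to $z$. Lemma 2.1 gives (A). For the candidate $0$ in the monotone case, use the constant path.

(ii) We prove (O). Write $w=S\varphi$, $\rho=\rho_{j-1}$, $e=e_{j-1}$ and $\varphi_2(z)=w(z-D(z))$. By (3.1),

$$|S\varphi'-\sigma*w|\le\eta.\tag{3.8}$$

Let $y$ be a $(p_J+(J-j)W)$-path on $I$, and put $y_i=y(t_i)$. For $|\xi|\le W$, Lemma 2.1 allows us to apply (O) for $D_1$ to the path $y-\xi$. Integrating against $\sigma(\xi)\,d\xi$ and using (3.8), we get

$$\rho*S\varphi_1(y_1)\ge\rho*\sigma*S\varphi'(y_0)-e\ge\rho_j*w(y_0)-e-\eta.$$

Next apply (O) for $D_2$ to $y$. Since $\varphi_1\le\varphi''\le\varphi_1+\theta_j$, we obtain

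$$\sum_b\rho(y_2-b)\,S\varphi_1(b-D_2(b))\ge\rho_j*w(y_0)-2e-\theta_j-\eta.\tag{3.9}$$

We now bound the left side from above. Fix nodes $b,c$ with $\sigma(b-D_2(b)-c)>0$, and put $x=c+D_2(b)$. Then $|x-b|\le W$. Hence $D_2(b)+D_1(c)$ is a candidate at every node $z$ with $\sigma(x-z)>0$. By (3.1) and (3.8),

$$S\varphi_2(x)\ge\sum_z\sigma(x-z)\,w\big(z-D_2(b)-D_1(c)\big)\ge\sigma*w(c-D_1(c))-\eta\ge\varphi_1(c)-2\eta.$$

Multiply by $\sigma(b-D_2(b)-c)$ and sum over $c$. Applying (3.1) to $S\varphi_2(\cdot+D_2(b))\in\mathcal W$, we get

$$S\varphi_1(b-D_2(b))\le\sum_c\sigma(b-D_2(b)-c)\,S\varphi_2(c+D_2(b))+2\eta\le\sigma*S\varphi_2(b)+3\eta.$$

One more application of (3.1) shows that the left side of (3.9) is at most

$$\rho*\sigma*S\varphi_2(y_2)+4\eta=\sum_z\rho_j(y_2-z)\varphi_2(z)+4\eta.$$

Since $e_j=2e+\theta_j+5\eta$, this proves (O). □

*Remark 3.1.* No regularity of $D_1$ or $D_2$ was used, so shocks and non-unique optimal controls need no special treatment. The time interval doubles, while the radius of the kernel grows by at most $2W$ and the path parameter in (A) by $3W$.

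## 4. Neighbor-Gradient Marching Algorithm

### 4.1 Algorithm

The procedure March$(\varphi,I)$ is as follows.

1. If $I=[k,k+1]$, record $A_k=\{z:\varphi(z)>0\}$ and return the field (3.3).
2. Otherwise form $\varphi'=S\varphi|_{\mathbf Z^d}$, and compute $D_1=$ March$(\varphi',[t_0,t_1])$.
3. Form $\varphi''$ by (3.6), and compute $D_2=$ March$(\varphi'',[t_1,t_2])$.
4. Return the field defined by (3.7).

We run March on $[0,N]$, starting with the indicator function of the nodes within $p_J$ of $\Gamma$. The sets $A_0,\dots,A_{N-1}$ are produced in this order. In the monotone case a node is *accepted*, with the final value $U(z)=k$, when it first belongs to some $A_k$. Nodes that are never accepted have $U=\infty$.

By Lemma 3.2 and Theorem 3.1, every call returns a displacement field.

**Lemma 4.1.** *Let $\varphi$ be the input of a call on an interval of length $2^j$ starting at $t_0$. Put $X_j=(1+3(J-j))p_J$. For every node $z$:*

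*(i) if $\operatorname{dist}(z,R(t_0))\le p_j$, then $\varphi(z)=1$;*

*(ii) if $\varphi(z)>0$, then $\operatorname{dist}(z,R(t_0))\le e^{\ell t_0}X_j$.*

*Proof.* Both statements hold for the first call. Assume them for a call with $j\ge1$. Applying $S$ changes either distance by at most $W$, so they hold for $\varphi'$ with $j-1$ in place of $j$. It remains to treat $\varphi''$.

(i) Let $z=x(t_1)+\xi$, where $x$ is a trajectory from $\Gamma$ and $|\xi|\le p_{j-1}$. By (3.1) there is $\zeta\in\mathbf Z^d$ with $|\zeta|\le P$ and $\rho_{j-1}(\zeta)\ge1/\Lambda$. The curve $y=x+\xi+\zeta$ is a $p_J$-path.

We have $S\varphi'=1$ within $p_j-2W$ of $R(t_0)$, and $p_{j-1}+2P\le p_j-2W$. Hence $\rho_{j-1}*S\varphi'(y(t_0))=1$. Property (O) for $D_1$ gives

$$\sum_c\rho_{j-1}(z+\zeta-c)\,(1-\varphi_1(c))\le e_{j-1}.$$

All terms are nonnegative. The term $c=z$ yields $1-\varphi_1(z)\le\Lambda e_{j-1}=\theta_j$. Therefore $\varphi''(z)=1$.

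(ii) If $\varphi''(z)>0$, then $\varphi_1(z)>0$, because $\theta_j<1$. Thus $z-D_1(z)$ is within $2W$ of a node where $\varphi>0$. By (A) and (2.3),

$$\operatorname{dist}(z,R(t_1))\le e^{\ell(t_1-t_0)}\big(e^{\ell t_0}X_j+2W+2p_J\big)\le e^{\ell t_1}X_{j-1}.\qquad\square$$

Given $\varepsilon\in(0,1/2)$, we choose the least $J\ge J_0$ with $h\Delta\le\varepsilon$. Then $J=O(\log(1/\varepsilon))$ and $N=\tilde O(1/\varepsilon)$.

**Theorem 4.1.** *In the original units, for $0\le k<N$,*

$$\{z\in h\mathbf Z^d:\operatorname{dist}(z,R(kh))\le\sqrt d\,h\}\ \subset\ A_k\ \subset\ R(kh)+h\Delta B.$$

*Hence the Hausdorff distance between $A_k$ and $R(kh)$ is at most $h\Delta\le\varepsilon$, where $h\Delta=O(h\log^{4d+13}(1/h))$. In the monotone case,*

$$\inf_{|x-z|\le\varepsilon}u(x)\ \le\ U(z)\ \le\ h+\inf_{|x-z|\le\sqrt d\,h}u(x),\tag{4.1}$$

*where the second inequality holds whenever its right side is at most $T$.*

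*Proof.* Apply Lemma 4.1 with $j=0$, noting that $p_0\ge\sqrt d$ and $e^{LT}X_0\le\Delta$. The inequalities (4.1) follow from the inclusions and the monotonicity of $R(t)$. □

Since $R(t)$ is $1$-Lipschitz in $t$ for the Hausdorff distance, the sets $A_k$ approximate $R(t)$ for all $t\in[0,T]$.

### 4.2 Implementation

*Work at one node.* The spline $S\varphi$ and its gradient are sums of at most $(2W+1)^d$ explicit B-spline terms. The lists in (3.3) and (3.7) have length polynomial in $J$.

For (3.2) we use the ellipsoid method ([19, Sections 4.3 and 4.4]). Suppose that a convex body in $2B$ contains a known ball of radius $\ell$ and has a linear optimization oracle. Then a $1$-Lipschitz concave function can be maximized over it, with tolerance $\eta$ in value and in feasibility, using a number of oracle calls, evaluations and operations polynomial in $\log(1/(\ell\eta))$. The body $K_b$ contains $v_0+\ell B$, and its oracle is obtained from (2.2). The objectives in (3.2) are $1$-Lipschitz because $|\nabla w|\le2\sqrt d/s$.

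Thus each value of $\varphi'$, $\varphi''$ or $D$ costs $J^{O(1)}$ operations, apart from the recursive calls.

*The general case.* By Lemma 4.1, all the grid functions $\varphi,\varphi',\varphi_1,\varphi''$ vanish outside the ball of radius $r_J=R_0/h+N+\Delta$. A call of length $2^j$ computes $D$ on the ball of radius $r_j$, where $r_{j-1}=r_j+3W+2^j$. Since $|D_2|\le2^j$, this provides all the values needed in (3.6) and (3.7). All these radii are $O(N)$.

*The monotone case.* Here we compute only near the front. Call $z$ an *edge node* of $\varphi$ if $\varphi$ is neither identically $0$ nor identically $1$ on $z+\{-1,0,1\}^d$. In a given call, a node $z$ is *considered* if the cube $z+[-3W,3W]^d$ contains an edge node of $\varphi$, or a node where $D_1$ or $D_2$ is nonzero. In steps 1 and 2 only the edge nodes are used.

If $z$ is not considered, then $\varphi$ is identically $0$ or identically $1$ on this cube. By the definitions and the preference for the candidate $0$,

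$$\varphi'(z)=\varphi''(z)=\varphi(z),\qquad D(z)=0.$$

So no computation is needed at such nodes.

We keep the current grid function in one array, together with a list of its edge nodes. A call overwrites only considered entries, updates the list by inspecting them and their neighbors, and restores them before step 4. Displacement fields are stored in search trees holding their nonzero values. The sets $A_k$ are not written out. For $k\ge1$, newly accepted nodes are found among the entries changed since step 1 was last executed. Initialization costs $O(N^d)$ operations.

### 4.3 Computational complexity

**Theorem 4.2.**

*(i) The sets $A_k$ of Theorem 4.1 are computed in $\tilde O(\varepsilon^{-d-1})$ operations.*

*(ii) Suppose that the problem is monotone and that every $K(t,x)$ contains a ball of radius $r>0$, with arbitrary center. Then $U$ is computed in $\tilde O(\varepsilon^{-d})$ operations, with a constant depending on $r$.*

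*(iii) If $rB\subset K(t,x)$ for all $(t,x)$, then each node is considered in at most $r^{-1}\tilde O(1)$ calls, and the total cost is $r^{-1}\tilde O(\varepsilon^{-d})$.*

*Proof.* (i) There are $2N-1$ calls, and each treats $O(N^d)$ nodes.

(ii) For $I=[t_-,t_+]$ put

$$Z(I)=\{z\in\mathbf Z^d:\ \operatorname{dist}(z,R(t_-))>\sqrt d,\ \ \operatorname{dist}(z,R(t_+))\le2\Delta\}.$$

By Lemma 4.1, the edge nodes of the input $\varphi$ lie in $Z(I)$.

The same is true of nodes with $D(z)\ne0$. Indeed, such a node satisfies $S\varphi(z-D(z))>S\varphi(z)$. Thus $S\varphi(z)<1$, and Lemma 4.1(i) gives the first condition. Also $S\varphi(z-D(z))>0$, so Lemma 4.1(ii), (A) and (2.3) give $\operatorname{dist}(z,R(t_+))\le e^{LT}(X_0+3p_J)=\Delta$.

For either half $I'$ of $I$ we have $Z(I')\subset Z(I)$. Hence the call considers at most $(6W+1)^d|Z(I)|$ nodes.

Let $n(z)$ be the number of $k\in\{0,\dots,N-1\}$ with

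$$\sqrt d<\operatorname{dist}(z,R(k))\le2\Delta.\tag{4.2}$$

Consider the dyadic intervals $I$ of a fixed length with $z\in Z(I)$. Since $R(t)$ increases, all but the first have a left endpoint satisfying (4.2). So there are at most $1+n(z)$ of them. Only $O(N^d)$ nodes occur, and the total cost is at most

$$J^{O(1)}\Big(O(N^d)+\sum_zn(z)\Big).\tag{4.3}$$

The unit cubes centered at the nodes satisfying (4.2) lie in $\{0<\operatorname{dist}(\cdot,R(k))\le3\Delta\}$. We may assume $\varepsilon\le1/3$. Lemma 2.2, with $\delta=3\Delta h$ and $t=kh$, shows that there are at most $3C_r\Delta h^{-d}/k$ such nodes for $k\ge1$. For $k=0$ there are $O(N^d)$. Therefore $\sum_zn(z)=O(J\Delta N^d)$, which proves (ii).

(iii) In this case $R(k)+irB\subset R(k+i)$, so $n(z)\le1+2\Delta/r$. A node is therefore considered in at most $(6W+1)^d(J+1)(2+2\Delta/r)$ calls, and (4.3) gives the total cost. □

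*Remark 4.1.* By (iii), the method is single-pass up to logarithmic factors. It is not local in the sense of [2], since its stencils have polylogarithmic radius and its displacements can be long. The bound (4.3) holds for every monotone problem. It gives the cost $\tilde O(\varepsilon^{-d})$ also for degenerate systems whose fronts satisfy the conclusion of Lemma 2.2.

## 5. Examples and optimality

### 5.1 The equations of Section 1

***Example 1.*** In (1.1), normalize $1/\gamma\le f\le1$, where $\gamma$ is the anisotropy coefficient. The set $K(x)=\operatorname{conv}\{-f(x,a)a:|a|=1\}$ contains $\gamma^{-1}B$, so $u$ is $\gamma$-Lipschitz. By (4.1),

$$-\gamma\varepsilon\le U(z)-u(z)\le h\qquad\text{whenever }u(z)\le T-h.$$

By Theorem 4.2(iii), the cost is $\gamma\,\tilde O(\varepsilon^{-d})$. The speed profile may have corners and flat faces. For the exit problem from a convex domain $\Omega$ studied in [1], take $\Gamma=\partial\Omega$ and extend $f$ by projection onto $\overline\Omega$.

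***Example 2.*** For (1.2), take $K(x)=\operatorname{conv}(\{0\}\cup(F(x)+f(x)B))$. It contains a ball of radius $\inf f$. After a change of the time unit, Theorem 4.2(ii) gives (4.1) in $\tilde O(\varepsilon^{-d})$ operations. No inequality between $|F|$ and $f$ is required.

***Example 3.*** Let $A$ be compact, and let $F,l$ be bounded, continuous, and Lipschitz in $(t,x)$ uniformly in $a$. Assume that linear functions can be maximized over $\{(F,l)(t,x,a):a\in A\}$ at unit cost. For Lipschitz initial data $V_0$, the viscosity solution of (1.4) is the Lipschitz function

$$V(t,x)=\inf\Big\{V_0(y(0))+\int_0^tl(t',y,a)\,dt':\ y'=F(t',y,a),\ y(t)=x\Big\}.$$

**Corollary 5.1.** *On any fixed bounded subset of $[0,T]\times\mathbf R^d$, the function $V$ can be computed with maximum-norm error $\varepsilon$ in $\tilde O(\varepsilon^{-d-1})$ operations.*

*Proof.* Let $L_V$ bound the Lipschitz constant of $V$, and put $\mu=2L_V+1$. In $\mathbf R^{d+1}$, with unit ball $B$, take

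$$K(t,x,\zeta)=\operatorname{conv}\big(B\cup\{(F(t,x,a),\,l(t,x,a)-\mu):a\in A\}\big).$$

Let $\Gamma$ be the graph of $V_0$ over a ball containing the domain of dependence of the given set.

The Lipschitz function $\psi=V(t,x)-\mu t-\zeta$ has nonpositive upper directional derivative in each direction $(1,v)$, where $v$ is one of the velocities generating $K$. For $v\in B$ this follows from the choice of $\mu$. For the other velocities it follows from the dynamic programming principle. Thus $\psi$ does not increase along trajectories using these velocities. Such trajectories are uniformly dense among those of $K$ by the relaxation theorem ([18, Section 2.4]). Hence $\psi(t,\cdot)\le0$ on $R(t)$.

Conversely, minimizing sequences show that $(x,V(t,x)-\mu t)\in R(t)$ for the points $(t,x)$ of interest.

By Theorem 4.1, the lowest node above $x\in h\mathbf Z^d$ accepted by time $t$ has height $V(t,x)-\mu t+O(\varepsilon)$. After a change of the time unit, Theorem 4.2(iii) in dimension $d+1$ gives the cost. □

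### 5.2 Lower bounds

**Theorem 5.1.** *Consider a deterministic algorithm that accesses the coefficients at finitely many points. For small $\varepsilon$, the number of points needed in the worst case is at least*

*(i) $c\,\varepsilon^{-d}$, to determine $u$, or all the sets $R(t)$, within $\varepsilon$ for the isotropic eikonal equation;*

*(ii) $c\,\varepsilon^{-d-1}$, to determine $R(1)$ within $\varepsilon$ for the class of Section 2.1, even for monotone problems;*

*(iii) $c\,\varepsilon^{-d-1}$, to determine the solution of (1.4) within $\varepsilon$ on $[0,1]^{d+1}$.*

*Here $c>0$ depends only on $d$, and all Lipschitz constants may be taken to be $1$.*

*Proof.* In each case we run the algorithm on a coefficient $f_0$ and let $X$ be the set of its $n\ge1$ query points. We then construct $f_1$ that agrees with $f_0$ on $X$. The algorithm gives the same output for both.

(i) Let $K=f(x)B$, $\Gamma=\{0\}\times[0,1]^{d-1}$, $f_0=\frac12$ and $f_1=\frac12+\min\{\operatorname{dist}(\cdot,X),\frac12\}$. Put $\delta=\frac12(2n)^{-1/d}$.

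At least half of the unit cube is at distance at least $\delta$ from $X$. By Fubini's theorem the same holds for some segment $[0,1]\times\{x'\}$. For $f_1$, the point $(1,x')$ is therefore reached by time $1+(1+2\delta)^{-1}\le2-\delta$. For $f_0$, it is reached at time $2$ and has distance $\delta/2$ from $R(2-\delta)$. Hence $\delta\le4\varepsilon$, which proves (i).

(ii) Let $\delta=5\varepsilon$, $\Gamma=[0,1]^d\cap5\delta\mathbf Z^d$, $K=f(t,x)B$, $f_0=0$ and $f_1=\min\{\delta,\operatorname{dist}((t,x),X)\}$.

The balls of radius $2\delta$ about the points of $\Gamma$ are disjoint, and there are at least $(5\delta)^{-d}$ of them. If $n<(5\delta)^{-d}/(4\delta)$, one of these balls contains the spatial positions of fewer than $1/(4\delta)$ queries. Then $f_1=\delta$ on the concentric ball of radius $\delta$ for a set of times in $[0,1]$ of measure at least $1/2$.

For $f_1$, the set $R(1)$ thus contains a point at distance $\delta/2>2\varepsilon$ from $\Gamma$. For $f_0$ we have $R(1)=\Gamma$. One of the two answers is wrong.

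(iii) Take $F=0$, $V_0=0$, and $l=f_0$ or $l=f_1$ as in (ii). At the center of the same ball, the two values of $V(1,\cdot)$ differ by at least $\delta/2>2\varepsilon$. □

## 6. Conclusion

Controls obtained from neighbor gradients, composed over dyadic time intervals, give first-order accuracy up to logarithms for every Lipschitz min-time problem. This determines, up to logarithms, the deterministic complexity of the anisotropic eikonal equation, of the eikonal equation in a moving medium, of Lipschitz reachability, and of time-dependent HJB equations.

The result is asymptotic. Our powers of the logarithm are far too large for practical computation, and we report no numerical experiments. We have not proved convergence of the particular scheme of [1]. For autonomous systems without the ball condition of Theorem 4.2(ii), the worst-case exponent is shown only to lie between $d$ and $d+1$. Differential games are not covered, because property (O) compares the scheme with open-loop paths.

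## Appendix

Both lemmas hold when $m$ is large in terms of $d$.

**Lemma 1.** *For every grid function $\varphi$ we have $S\varphi\in\mathcal W$. Moreover, (3.1) holds.*

*Proof.* Since $s$ is an integer, the integer translates of the uniform density on $[-s/2,s/2]$ sum to $1$ almost everywhere. This property is preserved under convolution with a probability measure. By continuity it holds everywhere for the convolution powers of order at least two, and hence for every kernel.

For $i\le m$, the derivative $\beta^{(i)}$ is $s^{-i}$ times an $i$-th order difference of the convolution power of order $m+2-i$. Hence, for $|\alpha|\le m$,

$$\sum_z|\partial^\alpha\sigma(x-z)|\le(2/s)^{|\alpha|},\qquad\|\partial^\alpha\kappa\|_{L^1}\le(2/s)^{|\alpha|}.$$

The first bound gives $S\varphi\in\mathcal W$.

Put $G(\xi)=\kappa(x-\xi)w(\xi)$, a compactly supported $C^m$ function. By Leibniz's rule, $\|\partial_i^mG\|_{L^1}\le(4/s)^m$. Therefore, for $n\in\mathbf Z^d\setminus\{0\}$,

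$$|\hat G(n)|\le(4/s)^m(2\pi|n|_\infty)^{-m}\le(s|n|_\infty)^{-m}.$$

Poisson summation gives $|\sum_zG(z)-\int G|\le C_ds^{-m}\le\eta$. □

**Lemma 2.** *Let $w\in\mathcal W$, $v,v'\in2B$ and $g(x)=-\nabla w(x-v)\cdot(v'-v)$. Let $\|g\|$ be the mean of $|g|$ over $b+Q$. Then, for $z\in b+Q$,*

$$|w(z-v')-w(z-v)-g(z)|\le\tfrac18\|g\|+\eta.$$

*Proof.* We have $w(z-v')-w(z-v)=\int_0^1g(z-t(v'-v))\,dt$. So it suffices to bound $|g(x)-g(z)|$ for $|x-z|\le4$.

Since $s\ge8\sqrt d$, we have $|\partial^\alpha g|\le(2/s)^{|\alpha|}$ for $|\alpha|\le m-1$. Let $\Pi$ be the Taylor polynomial of $g$ at $b$ of degree $m-2$. On the cube $C=b+[-q-4,q+4]^d$,

$$|g-\Pi|\le\frac{(2d(q+4)/s)^{m-1}}{(m-1)!}\le\frac\eta3.$$

Let $H=\max_C|\Pi|$. Markov's inequality in each variable gives $|\partial_i\Pi|\le m^2H/q$ on $C$. Thus $|\Pi|\ge H/2$ at the points of $C$ within maximum-norm distance $q/(2dm^2)$ of a point where $|\Pi|=H$. These include at least $(q/(4dm^2))^d$ nodes of $b+Q$. Since $|Q|\le(3q)^d$, we obtain

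$$H\le2(12dm^2)^d\|\Pi\|.$$

Recalling that $q=m^{2d+3}$, we get

$$|\Pi(x)-\Pi(z)|\le\frac{4\sqrt d\,m^2H}q\le\frac{C_d}m\|\Pi\|\le\frac18\|\Pi\|.$$

Therefore $|g(x)-g(z)|\le\frac18(\|g\|+\frac\eta3)+\frac{2\eta}3\le\frac18\|g\|+\eta$. □
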